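# On the Cost of Lower-Level Lag: Tight Bounds for Adam-Type Bilevel Optimization under Unbounded Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

AdamBO (Gong, Hao and Liu, 2025) runs Adam on the upper level of a bilevel problem and SGD on the lower level. Under unbounded smoothness it finds an $\epsilon$-stationary point in $\widetilde O(\epsilon^{-4})$ iterations, but this bound grows at least as the fifth power of the initial gap $\Delta$. We determine how far this dependence can be reduced. With upper-level dimension $d$, the complexity of optimally tuned AdamBO for small $\epsilon$ is
$$\widetilde\Theta\big(\Delta\min\{\Delta,\sqrt d\}\,\epsilon^{-4}\big).$$
A single instance, with a quadratic lower level and additive noise, gives the lower bound for every choice of hyperparameters. Single-level Adam and normalized bilevel methods need only $\widetilde O(\Delta\epsilon^{-4})$ iterations. We also prove that removing Adam's bias correction changes the dimension-free complexity to $\widetilde\Theta(\Delta^{3/2}\epsilon^{-4})$, and that a short warm start makes it exponential in the initial lower-level error. The main tool is a construction in which a logarithmic lower-level error makes the hypergradient estimator report a slope that the objective does not have.

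## 1 Introduction

A standard argument for adaptive step sizes comes from unbounded smoothness, where curvature may grow with the gradient norm (Zhang et al., 2020). In that setting gradient descent has complexity quadratic in the initial gap $\Delta$, while clipping and a norm version of Adam have complexity linear in $\Delta$ (Wang et al., 2024). The benefit of adaptivity thus appears in the power of $\Delta$.

Gong et al. (2025) brought Adam to the bilevel problem
$$\min_{x\in\mathbb R^d}\ \Phi(x):=f(x,y^*(x)),\qquad y^*(x)=\arg\min_y g(x,y),$$
where $f$ has unbounded smoothness and $g$ is strongly convex in $y$. Their method, AdamBO, has the same $\epsilon$-exponent as the normalized method SLIP (Gong et al., 2024). The bound for SLIP, however, is nearly linear in $\Delta$. The bound for AdamBO (their Theorem D.12) is at least of order $\Delta LG^3\epsilon^{-4}$ with $L,G\gtrsim\Delta$. This suggests a question: **can a better tuning or analysis give AdamBO the linear dependence on $\Delta$ that motivates adaptive methods?**

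We show that it cannot, and we find the exact dependence up to logarithms. The obstruction is the *lag* $y^*(x_t)-y_t$. Lower-level noise forces a small lower-level step size, so a steep slope lets $x_t$ outrun $y_t$. Unbounded smoothness then allows a hypergradient error that is exponential in the lag, and this error can keep the lag large. Our contributions are as follows.

- We construct one instance on which every tuning of AdamBO needs $\widetilde\Omega(\Delta\min\{\Delta,\sqrt d\}\epsilon^{-4})$ iterations.
- We prove a matching upper bound. The same proof gives $\widetilde O(\Delta\epsilon^{-4})$ when $y^*$ is constant, which separates bilevel from single-level Adam.
- We quantify two design choices in AdamBO. Bias correction costs a factor $\widetilde\Theta(\sqrt\Delta)$ in the dimension-free complexity. A warm start of length $\Omega(\epsilon^{-2})$ is needed to avoid exponential dependence on the initial lower-level error.

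## 2 Related Work

**Lower Bounds under Relaxed Smoothness.** Zhang et al. (2020) and Wang et al. (2024) proved lower bounds for gradient descent without and with momentum. The latter is $\widetilde\Omega(\Delta^2\epsilon^{-2})$, which is below $\Delta\epsilon^{-4}$ for small $\epsilon$. The closest result to ours is by Crawshaw and Liu (2025), who obtained $\widetilde\Omega(\Delta^2\epsilon^{-4})$ for single-level AdaGrad variants. By Theorem 4.2(c), no such bound holds for single-level Adam. The optimal single-level oracle complexity is linear in $\Delta$ (Liang and Luo, 2026). We borrow the split into large and small step sizes from the first three papers, and the placement of several hard instances on disjoint coordinates from Wang et al.

**Analysis of Adam.** Li et al. (2023) bound the gradient along Adam's trajectory, and the analysis of AdamBO follows them. Our upper bound combines this idea with a kinetic-energy potential of the kind Wang et al. (2024) used for deterministic Adam. The approximation of momentum SGD by Adam with a dominant stabilizer is well known (Choi et al., 2019).

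**Bilevel Optimization.** The hypergradient estimator goes back to Ghadimi and Wang (2018), and the problem class to Hao et al. (2024). Recent lower bounds concern first-order oracles under bounded smoothness (Gu et al., 2026; Pan and Yang, 2026). We know of no published lower bound for AdamBO.

## 3 Preliminaries, Notations and Problem Setup

Let $f=\mathbb E F(\cdot;\xi)$ and $g=\mathbb E G(\cdot;\zeta)$. Squares, roots and quotients of vectors are coordinate-wise. We work in the setting of Gong et al. (2025).

**Definition 3.1.** The function $f$ is $(L_{x,0},L_{x,1},L_{y,0},L_{y,1})$-smooth if, whenever $\|p-p'\|\le(L_{x,1}^2+L_{y,1}^2)^{-1/2}$,
$$\|\nabla_if(p)-\nabla_if(p')\|\le(L_{i,0}+L_{i,1}\|\nabla_if(p)\|)\|p-p'\|\qquad\text{for }i\in\{x,y\}.$$

**Assumption 3.2.** The function $f$ satisfies Definition 3.1, $\|\nabla_yf(x,y^*(x))\|\le l_{f,0}$, and $\Phi^*=\inf\Phi>-\infty$. The function $g$ is $C^2$, $l_{g,1}$-smooth and $\mu$-strongly convex in $y$, and $\nabla^2_{xy}g,\nabla^2_{yy}g$ are $l_{g,2}$-Lipschitz.

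**Assumption 3.3.** All oracles are unbiased. The noise in $\nabla_xF,\nabla_yF$ is at most $\sigma_f$, and that in $\nabla^2_{xy}G,\nabla^2_{yy}G$ is at most $\sigma_{g,2}$. Also $\Pr(\|\nabla_yG-\nabla_yg\|\ge s)\le2e^{-2s^2/\sigma_{g,1}^2}$.

**Assumption 3.4.** Each $\nabla_yF(\cdot;\xi)$ obeys the bound that Definition 3.1 imposes on differences of $\nabla_yf$. Each $G(\cdot;\zeta)$ has the properties required of $g$.

**Remark:** We include strong convexity of each $G(x,\cdot;\zeta)$ because Lemma B.12 of Gong et al. uses it. Our hard instances satisfy it.

With independent samples, the hypergradient estimator is
$$\hat\nabla\phi(x,y)=\nabla_xF(\xi)-\nabla^2_{xy}G(\zeta^{(0)})\,P\,\nabla_yF(\xi),\qquad P=\frac1{l_{g,1}}\sum_{q=0}^{Q-1}\prod_{j=1}^q\Big(I-\frac{\nabla^2_{yy}G(\zeta^{(q,j)})}{l_{g,1}}\Big).$$
AdamBO obtains $y_1$ from $y_0$ by $T_0$ SGD steps of size $\gamma$ at $x_1$. With $\phi_t=\hat\nabla\phi(x_t,y_t)$ and $\hat m_0=\hat v_0=0$, it then iterates
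$$\begin{aligned}
\hat m_t&=(1-\alpha_t)\hat m_{t-1}+\alpha_t\phi_t,&\hat v_t&=(1-\alpha^{\rm sq}_t)\hat v_{t-1}+\alpha^{\rm sq}_t\phi_t^2,\\
x_{t+1}&=x_t-\eta\hat m_t/(\sqrt{\hat v_t}+\lambda),\qquad&y_{t+1}&=y_t-\gamma\nabla_yG(x_t,y_t;\zeta_t).
\end{aligned}$$
Here $\alpha_t=\beta/(1-(1-\beta)^t)$, and $\alpha_t^{\rm sq}$ is defined likewise from $\beta_{\rm sq}$. *Uncorrected AdamBO* uses $\alpha_t=\beta$ and $\alpha^{\rm sq}_t=\beta_{\rm sq}$. A *tuning* is any choice of $\eta,\gamma,\lambda>0$, $\beta,\beta_{\rm sq}\in(0,1]$, $T_0$ and $Q$.

The *gap* is $\Phi(x_1)-\Phi^*$ and the *initial error* is $\|y_0-y^*(x_1)\|$. An instance is *standard* if it satisfies Assumptions 3.2–3.4 with $\mu=1$ and every other constant equal to a fixed, sufficiently large number $C_0$. An algorithm *fails for $T$ steps* if, with probability at least $1/2$, $\|\nabla\Phi(x_t)\|>\epsilon$ for all $t\le T$.

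In the lower bounds, $c$ and $C$ are numerical constants, and $\epsilon$ is below a numerical constant. Throughout, $\Delta\ge8$ and $\Lambda=\ln(\Delta/\epsilon)$.

## 4 Hard Instances and Complexity Analysis

### 4.1 Instance Design and Technique Overview

**Instance Design.** The main instance has three independent blocks. A *noise block* rules out $\gamma\ge4\epsilon^2$. A *steep block* rules out upper-level speeds above about $\gamma\Lambda$. On its slope of size about $\Delta$, Adam moves at speed at least about $h\min\{\Delta,\sqrt d\}$, where $h=\eta/(1+\lambda)$. So $h$ must be small, and a *shallow block* then takes about $\Delta/(h\epsilon^2)$ steps to cross.

**Main Challenges.** The step sizes to be excluded are small enough to work on single-level problems, so examples that overshoot a valley are of no use. A large hypergradient bias is also not enough, because Adam may normalize it away. The construction must control both moment estimates for all $\beta$ and $\beta_{\rm sq}$.

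**Technique Overview.** We make the estimator exactly constant along the run. The steep slope really ends after a short distance, but by then the lag is large and the estimator still reports it. Adam keeps its speed, so the lag persists. For the upper bound, we show that a small constant lag is harmless however large $\nabla\Phi$ is.

### 4.2 Main Results

**Theorem 4.1 (Lower bound).** For every $d\ge4$ there is a standard instance of upper-level dimension $d$, with gap at most $\Delta$ and initial error $1$, on which every tuning of AdamBO fails for
$$T=\Big\lfloor\frac{c\,\Delta\min\{\Delta,\sqrt d\}}{\epsilon^4\Lambda^2}\Big\rfloor\ \text{ steps}.$$
The noise is additive, and the lower level is quadratic with $O(\Lambda)$ variables.

**Theorem 4.2 (Upper bound).** Let Assumptions 3.2–3.4 hold, with gap at most $\Delta$ and initial error at most $R\ge1$. Fix $\lambda>0$, $\epsilon\le1/\Delta$ and $\delta\in(0,1)$. Put $\iota=A\ln(\Delta R/(\epsilon\delta))$, where $A$ is large enough in terms of $\lambda$ and the constants in the assumptions. Choose
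$$\gamma=\frac{\epsilon^2}{\iota^6},\quad\eta=\frac\gamma{K\iota},\quad\beta_{\rm sq}=\beta,\quad Q=\lceil\iota\rceil,\quad T_0=\Big\lceil\frac\iota{\mu\gamma}\Big\rceil,\quad T=\Big\lceil\frac{\Delta K\iota^{10}}{\epsilon^4}\Big\rceil$$
in any of the following cases:

- (a) AdamBO, with $K=\min\{\Delta,\sqrt d\}$ and $\beta=\mu\gamma/2$;
- (b) uncorrected AdamBO, with $K=\min\{\sqrt\Delta,\sqrt d\}$ and $\beta=\eta$;
- (c) AdamBO when $y^*$ is constant, with $K=1$ and $\beta=\mu\gamma/2$.

Then, with probability at least $1-\delta$,
$$\frac1T\sum_{t=1}^T\min\{\|\nabla\Phi(x_t)\|^2,1\}\le\epsilon^2.$$
In particular, some iterate is $\epsilon$-stationary.

**Theorem 4.3 (Without bias correction).** For every tuning of uncorrected AdamBO there is a finite-dimensional standard instance, with gap at most $\Delta$ and initial error at most $1$, on which it fails for $\lfloor c\Delta^{3/2}\epsilon^{-4}\Lambda^{-2}\rfloor$ steps.

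**Theorem 4.4 (Short warm start).** Let $R\ge640\ln(1/\epsilon)$. There is a standard instance of dimension $e^{O(R)}$, with gap at most $8$ and initial error at most $R$, on which every tuning of AdamBO with $T_0\le\epsilon^{-2}/8$ fails for $\lfloor e^{R/160}\rfloor$ steps.

**Remark 1:** The instance in Theorem 4.1 is fixed before the tuning, so problem-specific tuning does not help. The tuning includes $\lambda$, and $\gamma$ need not be tied to $\beta$.

**Remark 2:** Each iteration makes $O(Q^2)$ oracle calls, so the rates also describe oracle complexity. Theorem 4.2(a) reduces the dimension-free cost of finding an $\epsilon$-stationary point from $\Delta^5\epsilon^{-4}$ to $\Delta^2\epsilon^{-4}$. Gong et al. bound the mean of the untruncated squared norms, which is a stronger criterion. Our lower bounds concern the best iterate and apply to both criteria.

**Remark 3:** With $T_0=\widetilde\Theta(\epsilon^{-2})$, Theorem 4.2 depends only polylogarithmically on $R$. By Theorem 4.4, this warm-start length is optimal up to logarithms for a dimension-free guarantee.

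### 4.3 Proof Sketch

Call $f\in C^2$ *regular* if $\|\nabla(\nabla_if)\|\le C(1+\|\nabla_if\|)$ for $i\in\{x,y\}$. This implies Definition 3.1 (Appendix A). Fix a smooth nondecreasing $\chi$ with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. Complete proofs are in Appendices B–D.

#### 4.3.1 False Slope Lemma

Here $x=(u,w)\in\mathbb R^2$, $g=\frac12\|y-x\|^2$, and the oracles are exact. The lag is $z=(z_1,z_2)=x-y$.

**Lemma 4.5 (False Slope).** Let $\ell_0\ge3$, $\ell(u)=\ell_0+\ln(1+u^2)$ and $\Gamma>0$. Let $D=0$ or $2\ell_0\le D\le e^{\ell_0}$. Suppose $\Phi\in C^2(\mathbb R^2)$ equals $-\Gamma u$ on $\{|u|<D\}$ and satisfies
$$\|\nabla^2\Phi\|\le C(1+\|\nabla\Phi\|),\qquad|\partial_w\Phi|\le1,\qquad\max\{\Gamma,|\Phi|,\|\nabla\Phi\|\}\le e^{\ell_0}.$$
Then there is a regular $f$ such that:

- (i) $f(x,x)=\Phi(x)$ and $\nabla_yf(x,x)=0$ for all $x$;
- (ii) $\nabla_xf=(-\Gamma,0)$ and $\nabla_yf=0$ whenever $z_2=0$ and either $|u|<D-\ell_0$ or $z_1\ge3\ell(u)$.

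**Remark:** By (i), the bilevel objective is $\Phi$. At the points in (ii), the estimator equals $(-\Gamma,0)$ for every $Q$.

For $D>0$ we apply the lemma to
$$\Phi_{\Gamma,D}(u,w)=\psi_{\Gamma,D}(u)+\chi(u-D)\sin w,\qquad\psi_{\Gamma,D}(u)=-\Gamma\int_0^u\operatorname{sech}\big((|s|-D)_+\big)\,ds.$$
The Hessian condition holds because $|\psi''|\le|\psi'|$. Also $|\psi_{\Gamma,D}|\le\Gamma(D+2)$ and $\|\nabla\Phi_{\Gamma,D}\|\le\Gamma+C$. We call the resulting instance the *steep block*.

**Lemma 4.6 (Speed Limit).** On the steep block, let $D\ge41\ell_0$, $\ell_0\ge\ln(2T)$, $\gamma\le1$ and $x_1=y_0=0$. Suppose the upper-level rule, when fed the constant estimate $(-\Gamma,0)$, produces points $(u_t,0)$ with nonnegative, nondecreasing increments. Suppose also that
$$u_t/(t-1)\ge40\gamma\ell_0\qquad\text{whenever }u_t\ge D-\ell_0.$$
Then the actual run has $\|\nabla\Phi(x_t)\|\ge\min\{\Gamma/2,1\}$ for all $t\le T$.

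#### 4.3.2 Remaining Ingredients

**Lemma 4.7 (Noise block).** For each $T$ there is a standard instance with regular $f$, one upper-level variable, $\lceil24\ln(2T)\rceil$ lower-level variables, gap $2\epsilon^2$ and initial error $1$. On it, both algorithms fail for $T$ steps whenever $\gamma\ge4\epsilon^2$.

**Lemma 4.8 (Shallow block).** There is a standard single-level instance with regular $f$, one variable and gap at most $\Delta/4$. On it, AdamBO fails for $T$ steps whenever $\epsilon^{-3}\le T\le\Delta/(48h\epsilon^2)$, where $h=\eta/(1+\lambda)$.

Without bias correction, a small $\beta$ slows the run on the steep block. The next lemma shows what a small $\beta$ costs. *Heavy ball* means $m_0=0$, $m_t=(1-\beta)m_{t-1}+\beta\phi_t$ and $x_{t+1}=x_t-hm_t$.

**Lemma 4.9.** Let $\beta\le\sqrt{h\beta}\le1/2$ and $T\le c\Delta/(\beta\epsilon^2)$. There is $\Phi:\mathbb R^3\to\mathbb R$, with $C$-Lipschitz gradient and gap at most $\Delta$, on which heavy ball with exact gradients fails for $T$ steps.

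The upper bound rests on the following estimate, whose constants depend on those in the assumptions.

**Lemma 4.10.** There is $r>0$ such that, if $\|y-y^*(x)\|\le r$, then
$$\|\hat\nabla\phi-\mathbb E\hat\nabla\phi\|\le C,\qquad\|\mathbb E\hat\nabla\phi-\nabla\Phi(x)\|\le C\|y-y^*(x)\|+C(1-\mu/l_{g,1})^Q.$$

**Remark:** The corresponding bias bound of Gong et al. carries a factor $L_0+L_1\|\nabla\Phi(x)\|$. That factor can be dropped because the $y$-part of Definition 3.1 already controls the mixed derivatives.

## 5 Conclusion

The dimension-free guarantee of AdamBO can be improved to $\widetilde O(\Delta^2\epsilon^{-4})$ and no further. The exponent of $\Delta$ falls to $3/2$ without bias correction, and to at most $1$ when the lower-level solution does not move. Our results cover constant hyperparameters, as in the original algorithm. The upper bound assumes $\epsilon\le1/\Delta$ and treats $\lambda$ as fixed. We leave open whether some learning-rate schedule beats the exponent $3/2$.

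## A Technical Lemmas

**Regular functions.** Let $f$ be regular with constant $C$, and let $\tau=\|p-p'\|\le1/C$. Grönwall's inequality gives
$$\|\nabla_if(p')-\nabla_if(p)\|\le(1+\|\nabla_if(p)\|)(e^{C\tau}-1)\le2C(1+\|\nabla_if(p)\|)\tau.$$
So Definition 3.1 holds with all four constants equal to any $C_0\ge2C$. Regularity is preserved by sums over disjoint sets of variables. Both regularity and Definition 3.1 are preserved by substituting $Ux$ for $x$, where $U$ has orthonormal rows.

**Weights.** For both algorithms, $\hat m_t=\sum_{j\le t}d_{t,j}\phi_j$ with $d_{t,j}=\alpha_t(1-\beta)^{t-j}$. The weights sum to $1$ with bias correction and to $1-(1-\beta)^t$ without it. The analogous formulas hold for $\hat v_t$. Bernoulli's inequality gives
$$1-(1-\beta)^t\ge\frac{\beta t}{1+\beta t}\ge\tfrac12\min\{1,\beta t\},\qquad\text{so }\ \alpha_t\le\beta+1/t.\tag{1}$$
Direct calculation gives $(1-\alpha_t)/\alpha_t=(1-\beta)/\alpha_{t-1}$ for $t\ge2$.

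**Known results.** Besides the inequalities of Hoeffding and Ville, we use the following.

**(F1)** (Maurer, 2003.) For independent $X_i\ge0$, $\Pr(\sum X_i\le\sum\mathbb EX_i-s)\le\exp(-s^2/(2\sum\mathbb EX_i^2))$.

**(F2)** (Whitney's extension theorem; Glaeser, 1958.) Let values $\Phi(x)$ and vectors $\phi(x)$ be given on a closed subset of $\mathbb R^3$. Suppose that for all $x,x'$ in it,
$$\|\phi(x)-\phi(x')\|\le M\|x-x'\|,\qquad|\Phi(x)-\Phi(x')-\langle\phi(x'),x-x'\rangle|\le M\|x-x'\|^2.$$
Then $\Phi$ extends to $\mathbb R^3$ with a $CM$-Lipschitz gradient that extends $\phi$.

**(F3)** (Juditsky and Nemirovski, 2008.) If Euclidean martingale differences satisfy $\mathbb E[e^{\|X_i\|^2/\sigma_i^2}\mid\text{past}]\le e$, then $\Pr\big(\|\sum X_i\|\ge\sqrt2(1+s)(\sum\sigma_i^2)^{1/2}\big)\le e^{-s^2/3}$.

**(F4)** (Gong et al., 2025, Lemmas B.9, B.10, B.12 and D.1.) With $C$ and $r$ depending on the assumptions:

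- $y^*$ is $(l_{g,1}/\mu)$-Lipschitz;
- $\|\nabla\Phi(x')-\nabla\Phi(x)\|\le C(1+\|\nabla\Phi(x)\|)\|x'-x\|$ when $\|x'-x\|\le r$;
- $\|\nabla\Phi\|\le C(1+\Phi-\Phi^*)$;
- $\|P\|\le1/\mu$ and $\|\mathbb EP-[\nabla^2_{yy}g]^{-1}\|\le(1-\mu/l_{g,1})^Q/\mu$.

## B Proof of the False Slope Lemma and the Speed Limit

### B.1 Proof of Lemma 4.5

Write $\ell=\ell(u)$ and $J(s)=\chi(s)e^s$. Then $J'\ge0$, $J'(0)=0$ and $|J''|\le C(1+J')$. Define $f=f_0+f_1$ by
$$\begin{aligned}
f_0&=\Phi(x)-\chi(z_1/\ell-1)\,(\Phi(x)+\Gamma u),\\
f_1&=J(b+z_2)-J(b-z_2),\\
b&=\chi\Big(1+\frac{|u|-D}{\ell_0}\Big)\cdot\ell\,\chi(z_1/\ell)\,\chi(3-z_1/\ell).
\end{aligned}$$
The term $f_0$ switches from $\Phi$ to $-\Gamma u$ across the closed set $\mathcal W=\{|u|\ge D,\ \ell\le z_1\le2\ell\}$. The term $f_1$ makes both partial gradients large on $\mathcal W$, so that large curvature is allowed there.

*Derivatives of $b$.* The factor $\ell\chi(z_1/\ell)\chi(3-z_1/\ell)$ has bounded first and second derivatives. This is because $\ell\ge3$, both $\ell'$ and $\ell''$ are bounded, and $z_1/\ell\in[0,3]$ on its support.

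The other factor is identically $1$ if $D=0$. Otherwise it vanishes near $u=0$, so it is smooth. Its derivatives are $O(1/\ell_0)$ and are supported on $|u|\le D$, where $\ell\le4\ell_0$. Hence $\|\nabla b\|,\|\nabla^2b\|\le C$.

*Regularity.* Put $N=J'(b+z_2)+J'(b-z_2)$. Then
$$\|\nabla f_1\|\le CN,\qquad\|\nabla^2f_1\|\le C(1+N).$$
The derivative of $f$ in the second coordinate of $y$ is $-N$, and $|\partial_wf-N|\le1$. Therefore, everywhere,
$$N\le\|\nabla_yf\|,\qquad N\le1+\|\nabla_xf\|.\tag{2}$$

On $\mathcal W$ we have $b=\ell$, so $N\ge J'(\ell+|z_2|)\ge e^\ell$. Also $\|\nabla^2f_0\|\le Ce^{\ell_0}(1+|u|)\le Ce^\ell$. Thus $\|\nabla^2f\|\le C(1+N)$, and (2) gives both regularity bounds.

Off $\mathcal W$, the function $f_0$ locally equals $\Phi(x)$ or $-\Gamma u$. It is locally independent of $y$, so the bound for $\nabla_yf$ follows from (2). Moreover,
$$\|\nabla^2f_0\|\le C(1+\|\nabla_xf_0\|)\le C(1+\|\nabla_xf\|+N),$$
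and (2) gives the bound for $\nabla_xf$.

*Properties (i) and (ii).* At all these points $b=z_2=0$, so $f_1=0$ and $\nabla f_1=0$. Locally, $f_0=\Phi$ in case (i) and $f_0=-\Gamma u$ in case (ii). ∎

### B.2 Proof of Lemma 4.6

If $\ell_0\ge\max\{3,\ln(2T)\}$, then
$$z_1\ge20\ell_0\ \text{ and }\ 0\le u\le Tz_1\quad\Longrightarrow\quad z_1\ge3\ell(u).\tag{3}$$
Indeed, $3\ell(u)\le9\ell_0+6\ln z_1\le0.45z_1+0.55z_1$, using $z_1\ge60$.

Suppose inductively that all estimates before time $t\le T$ equal $(-\Gamma,0)$. Then $x_t=(u_t,0)$. The lag obeys
$$x_{j+1}-y_{j+1}=(1-\gamma)(x_j-y_j)+(x_{j+1}-x_j),\tag{4}$$
so $z_2=0$ at time $t$. If $u_t<D-\ell_0$, Lemma 4.5(ii) applies.

Otherwise put $n=t-1$. The increments and the weights $(1-\gamma)^{n-j}$ are both nondecreasing in $j$. Chebyshev's sum inequality and (1) give
$$z_1\ge\frac{u_t}n\sum_{i=0}^{n-1}(1-\gamma)^i\ge\frac12\min\Big\{u_t,\frac{u_t}{n\gamma}\Big\}\ge20\ell_0.$$
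The first inequality also gives $z_1\ge u_t/T$. By (3), Lemma 4.5(ii) applies again. In both cases the estimate at time $t$ is $(-\Gamma,0)$, which completes the induction.

Finally, $|\partial_u\Phi(u,0)|\ge\Gamma/2$ for $0\le u\le D+1$, and $\partial_w\Phi(u,0)=1$ for $u\ge D+1$. ∎

## C Proofs of the Lower Bounds

### C.1 Proof of Lemma 4.7

Let $n=\lceil24\ln(2T)\rceil$, $x_1=0$, $y_0=n^{-1/2}(1,\dots,1)$, and
$$f=2\epsilon^2\sin(x/\epsilon)\big(1-\chi(\|y\|^2/\epsilon^2)\big),\qquad G=\tfrac12\|y\|^2+\langle\zeta,y\rangle,\qquad\zeta\sim\mathcal N(0,I/n).$$
The Hessian of $f$ is bounded, $y^*=0$, $\nabla_yf(x,0)=0$ and $\Phi'(0)=2\epsilon$. The tail condition holds because $\mathbb Ee^{\|\zeta\|^2/4}=(1-\frac1{2n})^{-n/2}\le\sqrt2$.

Every lower-level iterate, including those of the warm start, has i.i.d. Gaussian coordinates. Its second moment $a=\mathbb E\|y\|^2$ starts at $1$ and evolves by $a\mapsto(1-\gamma)^2a+\gamma^2$. By induction, $a\ge\min\{1,\gamma/2\}\ge2\epsilon^2$.

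Any Gaussian $Y$ has $\mathbb EY^4\le3(\mathbb EY^2)^2$, so (F1) gives $\Pr(\|y_t\|\le\epsilon)\le e^{-n/24}\le1/(2T)$. With probability at least $1/2$, we therefore have $\|y_t\|>\epsilon$ for all $t\le T$. On that event every estimate is zero and $x_t=0$. ∎

### C.2 Proof of Lemma 4.8

Let $D_0=\Delta/(16\epsilon)$ and $x_1=0$. Take $F=\psi_{2\epsilon,D_0}(x)+(2\epsilon-\xi)x$, where $\xi\in\{\pm1\}$ has mean $2\epsilon$. The gap is at most $2\epsilon(D_0+2)\le\Delta/4$.

While the iterates remain in $[-D_0,D_0]$, the true derivative is $-2\epsilon$, the estimate is $-\xi_t$, and $\hat v_t=1$. Up to and including the first exit,
$$x_{n+1}=h\sum_{j\le n}c_{n,j}\xi_j,\qquad c_{n,j}=\sum_{t=j}^nd_{t,j}.$$
For $n\le T$ we have $\sum_jc_{n,j}=n$, and $c_{n,j}\le2+\ln T$ by (1). Since $T\ge\epsilon^{-3}$ and $\epsilon$ is small, Hoeffding's inequality gives
$$\Pr\Big(\Big|\sum_jc_{n,j}\xi_j\Big|>3\epsilon T\Big)\le2\exp\Big(-\frac{\epsilon^2T}{2(2+\ln T)^2}\Big)\le\frac1{2T}.$$
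As $3h\epsilon T\le D_0$, with probability at least $1/2$ there is no exit by time $T$. ∎

### C.3 Proof of Theorem 4.1

Set $K=\min\{\Delta,\sqrt d\}$, $k=d-3$, $\ell_0=5\Lambda$, $D=41\ell_0$ and $\Gamma=\Delta/(4D)$. For small $\epsilon$, the ratio $\Delta/\epsilon$ is large. Hence $\Gamma>2\epsilon$, $T\ge\epsilon^{-3}$, $\ln(2T)\le\ell_0$, and Lemma 4.5 applies to $\Phi_{\Gamma,D}$.

In the steep block, replace $u$ by $k^{-1/2}$ times the sum of $k$ coordinates, in both $f$ and $g$. Add the noise block and the shallow block on new variables. The result is a standard instance of dimension $d$, with initial error $1$ and gap at most
$$(\Delta/2+1)+2\epsilon^2+\Delta/4\le\Delta.$$
It does not depend on the tuning. Since $\nabla^2_{yy}G=I$ and Adam acts coordinate-wise, the blocks evolve separately. It suffices that one of them fails.

On the constant estimate, each of the $k$ coordinates has $\hat m_t=-\Gamma/\sqrt k$ and $\hat v_t=\Gamma^2/k$. So $u$ moves with constant increment
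$$\frac{\eta}{k^{-1/2}+\lambda/\Gamma}\ge h\min\{\sqrt k,\Gamma\},\qquad h=\frac\eta{1+\lambda}.\tag{5}$$
Put $h_*=160\epsilon^2\ell_0/\min\{\sqrt k,\Gamma\}\le C\epsilon^2\Lambda^2/K$. There are three cases.

- If $\gamma\ge4\epsilon^2$, Lemma 4.7 applies.
- If $\gamma<4\epsilon^2$ and $h\ge h_*$, the increment (5) is at least $40\gamma\ell_0$, and Lemma 4.6 applies.
- If $h<h_*$, then $T\le\Delta/(48h\epsilon^2)$ for small $c$, and Lemma 4.8 applies. ∎

### C.4 Proof of Theorem 4.4

Set $\Delta=8$, $\ell_0=R/80$, $\Gamma=e^{\ell_0}$, $k=\lceil\Gamma^2\rceil$ and $T=\lfloor e^{\ell_0/2}\rfloor$. Then $T\ge\epsilon^{-3}$ and $\ln(2T)\le\ell_0$.

Use the same three-block construction, but obtain the steep block from Lemma 4.5 with $D=0$ and $\Phi=\sin w$. Start that block at $x_1=0$ and $y_0=(-R/2,0)$. The total gap is at most $8$, and the initial error is at most $R$.

By Lemma 4.7 we may assume $\gamma<4\epsilon^2$. Then $(1-\gamma)^{T_0}\ge1/2$, so $z_1\ge R/4=20\ell_0$ after the warm start. Let $s\ge h\Gamma$ be the increment in (5).

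Suppose $s\ge20\gamma\ell_0$. As long as the estimates equal $(-\Gamma,0)$, recursion (4) maintains $z_2=0$, $z_1\ge20\ell_0$ and $z_1\ge u_t/T$. By (3) and Lemma 4.5(ii), the next estimate is again $(-\Gamma,0)$. Thus $w_t=0$ and $\partial_w\Phi=1$ for all $t\le T$.

Otherwise $h\le80\epsilon^2\ell_0e^{-\ell_0}$. Then $T\le\Delta/(48h\epsilon^2)$, and Lemma 4.8 applies. ∎

### C.5 Proof of Lemma 4.9

We prescribe the gradients and then interpolate, as in Drori and Shamir (2020). Put $\omega=\sqrt{h\beta}$ and
$$\phi_t=-2\epsilon\big(\beta/\omega+e^{-\omega^2t^2},\ \cos\omega t,\ \cos2\omega t\big).$$
Since $\cos^2s+\cos^22s\ge7/16$, we have $\epsilon<\|\phi_t\|\le C\epsilon$. Heavy ball on this sequence has increments
$$x_{t+1}-x_t=-\omega^2\sum_{j=1}^t(1-\beta)^{t-j}\phi_j.$$

*Geometry of the path.* Let $\tau_t=\epsilon\omega\min\{1,\omega t\}$ and $q=(1-\beta)^t$. The first coordinate of the increment is
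$$2\epsilon\omega\Big[(1-q)+\omega\sum_{j=1}^t(1-\beta)^{t-j}e^{-\omega^2j^2}\Big].$$
The second term in brackets lies between $cq\min\{1,\omega t\}$ and $\min\{1,\omega t\}$. Also $1-q\le\min\{1,\omega t\}$. So this coordinate lies in $[c\tau_t,C\tau_t]$.

Summing geometric series bounds the other two coordinates by $C\epsilon\omega^2\min\{t,1/\omega\}=C\tau_t$. Differentiating in $t$ gives $\|\phi_{t+1}-\phi_t\|\le C\tau_t$. Therefore, for $s<t$,
$$\sum_{j=s}^{t-1}\big(\|x_{j+1}-x_j\|+\|\phi_{j+1}-\phi_j\|\big)\le C\|x_t-x_s\|.\tag{6}$$

*Function values.* Set $\Phi_1=0$ and
$$\Phi_{t+1}-\Phi_t=\Big\langle\frac{\phi_t+(1-\beta)\phi_{t+1}}{2-\beta},\ x_{t+1}-x_t\Big\rangle.$$
By (6), the data $(x_t,\Phi_t,\phi_t)$ satisfy the conditions of (F2) with $M=C$. Substituting $\beta\phi_t=m_t-(1-\beta)m_{t-1}$ gives
$$\Phi_{t+1}-\Phi_t=-h\|m_t\|^2-\frac{h(1-\beta)}{\beta(2-\beta)}\big(\langle m_{t+1},m_t\rangle-\langle m_t,m_{t-1}\rangle\big).$$
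We have $h\|m_t\|^2\le C\epsilon^2\omega^2/h=C\epsilon^2\beta$, and the last term telescopes. Hence $|\Phi_t|\le Cr_0^2$ for $t\le T$, where $r_0=\epsilon\sqrt{1+\beta T}$.

*Extension.* Assign value and gradient zero to every point at distance at least $r_0$ from $\{x_1,\dots,x_T\}$. The conditions of (F2) still hold, because $|\Phi_t|\le Cr_0^2$ and $\|\phi_t\|\le Cr_0$. The extension satisfies $|\Phi|\le Cr_0^2$ everywhere. Its gap is therefore at most $\Delta$ when $c$ and $\epsilon$ are small. ∎

### C.6 Proof of Theorem 4.3

By Lemma 4.7, assume $\gamma<4\epsilon^2$.

*Reduction to heavy ball.* Take a noiseless instance and replace each upper-level coordinate by $k^{-1/2}$ times a sum of $k$ coordinates. In the original variables, the algorithm's step becomes $\eta\hat m_t/(\lambda+\sqrt{\hat v_t/k})$.

The estimator is continuous. So as $k\to\infty$, the first $T$ iterates converge to those of heavy ball with $h=\eta/\lambda$ and the same lower-level updates. The strict inequalities $\|\nabla\Phi(x_t)\|>\epsilon$ carry over to large $k$. It therefore suffices to make heavy ball fail on a noiseless instance.

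Let $\theta=C_1\epsilon^2\Lambda^2/\sqrt\Delta$ with $C_1$ a large constant, so that $T\le cC_1\Delta/(\theta\epsilon^2)$. For small $\epsilon$ we have $\theta\le1/2$. We choose $c$ after $C_1$.

*Case 1: $h\le\theta$.* Use $\psi_{2\epsilon,D_0}$ from Appendix C.2 without noise. Then $|x_t|\le2\epsilon hT\le D_0$, so the derivative stays $-2\epsilon$.

*Case 2: $h>\theta$ and $h\beta<\theta^2$.* Then $\beta<\theta$ and $\beta\le\sqrt{h\beta}\le1/2$, so Lemma 4.9 applies.

*Case 3: $h>\theta$ and $h\beta\ge\theta^2$.* Use the steep block with $\ell_0=5\Lambda$, $D=41\ell_0\sqrt\Delta$ and $\Gamma=\Delta/(4D)>2\epsilon$. Its gap is at most $\Delta/2+1$. On the constant estimate, the increments $h\Gamma(1-(1-\beta)^j)$ are nondecreasing. By (1), with $n=t-1$,
$$u_t/n\ge\tfrac14h\Gamma\min\{1,\beta n\}.$$
If $\beta n\ge1$, this is at least $\theta\Gamma/4$. If $\beta n<1$ and $u_t\ge D/2$, then
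$$(u_t/n)^2\ge h\Gamma\beta u_t/4\ge\theta^2\Delta/32.$$
For large $C_1$, either bound gives $u_t/n\ge160\epsilon^2\ell_0\ge40\gamma\ell_0$. Lemma 4.6 applies. ∎

## D Proof of the Upper Bound

In this appendix, $c$ and $C$ depend on $\lambda$ and the assumptions, but not on $A$. We take $r$ no larger than the radii in Definition 3.1 and (F4).

### D.1 Proof of Lemma 4.10

Let $y^*=y^*(x)$. For $y'$ on the segment $[y^*,y]$, Definition 3.1 gives $\|\nabla_yf(x,y')\|\le C$. A second application gives
$$\|\nabla_yf(x',y')-\nabla_yf(x,y')\|\le C\|x'-x\|\qquad\text{for }\|x'-x\|\le r.$$
Integrating along the segment,
$$\big|[f(x',y)-f(x',y^*)]-[f(x,y)-f(x,y^*)]\big|\le C\|x'-x\|\,\|y-y^*\|.$$
Letting $x'\to x$ yields $\|\nabla_xf(x,y)-\nabla_xf(x,y^*)\|\le C\|y-y^*\|$.

The factors $\nabla^2_{xy}g$, $[\nabla^2_{yy}g]^{-1}$ and $\nabla_yf$ are bounded, and each changes by at most $C\|y-y^*\|$ between $y^*$ and $y$. With (F4), this proves the bias bound. The noise bound holds because $\nabla_xF-\nabla_xf$ and $\nabla^2_{xy}G\,P\,\nabla_yF$ are bounded. ∎

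### D.2 Notation and Good Events

Let $\kappa\le l_{g,1}/\mu$ be the Lipschitz constant of $y^*$, so $\kappa=0$ in case (c). Put $\rho=\epsilon/\iota^2$, $n=\lceil\iota/\beta\rceil$, and
$$H_t=\operatorname{diag}\Big(\frac{\eta}{\sqrt{\hat v_t}+\lambda}\Big),\quad s_t=H_t\hat m_t,\quad S_t=\sum_{j\le t}\|s_j\|^2,\quad a_t=\kappa\sum_{j<t}(1-\mu\gamma)^{t-1-j}\|s_j\|,$$
with $s_j=0$ for $j\le0$. For large $A$, we have $\ln((T+T_0)/\delta)\le\iota$, $\Delta^2Re^{-c\iota}\le\rho$, and
$$\eta\le\beta\le\mu\gamma,\qquad\gamma\Delta^2\le\iota^{-6},\qquad\eta n\le2\iota,\qquad\Delta/\iota\le\eta T\rho^2\le2\Delta/\iota.\tag{7}$$

Let $\mathbb E_t$ denote expectation conditional on everything before iteration $t$. Put
$$b_t=\mathbb E_t\phi_t-\nabla\Phi(x_t),\qquad\nu_t=(\phi_t-\mathbb E_t\phi_t)\,\mathbf 1\{\|y_t-y^*(x_t)\|\le r\}.$$
By Lemma 4.10, the $\nu_t$ are martingale differences bounded by $C$. We claim that each of the following holds with probability at least $1-\delta/3$:
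$$\|y_t-y^*(x_t)\|\le C\rho+a_t\quad\text{for all }t\le T,\tag{8}$$
$$\Big\|\sum_{j\le t}d_{t,j}\nu_j\Big\|\le\rho\quad\text{for all }n<t\le T,\tag{9}$$
$$\sum_{j\le t}\langle\nu_j,s_{j-1}\rangle\le\frac{S_t}{\eta\iota}+C\eta\iota^2\quad\text{for all }t\le T.\tag{10}$$

*Proof of (8).* Index all lower-level steps, including the warm start. Let $\nu'_j$ be the gradient noise at step $j$, and define $o_{j+1}=(1-\mu\gamma)o_j-\gamma\nu'_j$, starting from zero. By (F3) and a union bound, with probability at least $1-\delta/3$ every $o_j$ has norm at most $C\sqrt{\gamma\iota}\le\rho$.

The sequence $\tilde y_j=y_j-o_j$ satisfies
$$\tilde y_{j+1}=\tilde y_j-\gamma\nabla_yg(x_j,\tilde y_j+o_j)+\mu\gamma o_j.$$
An exact gradient step contracts by the factor $1-\mu\gamma$. So, pathwise,
$$\|\tilde y_{j+1}-y^*(x_{j+1})\|\le(1-\mu\gamma)\|\tilde y_j-y^*(x_j)\|+C\gamma\rho+\kappa\|x_{j+1}-x_j\|.$$
Unrolling this and using $(1-\mu\gamma)^{T_0}R\le\rho$ proves (8).

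*Proof of (9).* For $t>n$ we have $\alpha_t\le2\beta$, so $\sum_jd_{t,j}^2\le4\beta$. Apply (F3), a union bound, and $C\sqrt{\beta\iota}\le\rho$.

*Proof of (10).* By Hoeffding's lemma, $\exp(\theta\sum_{j\le t}\langle\nu_j,s_{j-1}\rangle-\theta^2C^2S_{t-1}/2)$ is a supermartingale. Apply Ville's inequality with $\theta=2/(C^2\eta\iota)$.

### D.3 Proof of Theorem 4.2

Assume (8)–(10). Define
$$W_t=\langle\hat m_t,s_t\rangle\ge\frac\lambda\eta\|s_t\|^2,\qquad V_t=\Phi(x_t)-\Phi^*+\frac{W_t}{2\alpha_t}.$$
We prove by induction on $t\le T$ that
$$V_t+\frac{\lambda S_t}{8\eta}\le2\Delta\qquad\text{and}\qquad\kappa\|s_t\|\le\frac\gamma{\sqrt\iota}.\tag{11}$$
Assume (11) at all times before $t$.

**Step 1: crude bounds.** For $j<t$, (11) gives $\|s_j\|^2\le16\eta\Delta/\lambda\le r^2$. By (F4), $\|\nabla\Phi(x_j)\|\le C\Delta$ for all $j\le t$. For these $j$ we also have $a_j\le1/(\mu\sqrt\iota)$, so (8) places $y_j$ within distance $r$ of $y^*(x_j)$. Lemma 4.10 now gives
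$$\phi_j=\nabla\Phi(x_j)+b_j+\nu_j,\qquad\|b_j\|\le C(\rho+a_j),\qquad\|\phi_j\|\le\|\nabla\Phi(x_j)\|+C.$$

**Step 2: small motion implies a small gradient.** Fix $n<j\le t$. Put $N=\|\nabla\Phi(x_j)\|$ and $p_j=\sum_{i=j-2n}^{j-1}\|s_i\|$. We claim
$$\min\{N,1\}\le C(\rho+p_j+\|s_j\|/\eta).\tag{12}$$
This is trivial if $p_j>r$, so assume $p_j\le r$. For $j-n\le i\le j$,
$$\|\nabla\Phi(x_i)-\nabla\Phi(x_j)\|\le C(1+N)p_j,\qquad a_i\le\kappa p_j+e^{-\iota}/\mu.$$
The weights $d_{j,i}$ sum to a number in $[1-e^{-\iota},1]$, and those with $i<j-n$ sum to at most $2e^{-\iota}$. Step 1 and (9) therefore give
$$\|\hat m_j-\nabla\Phi(x_j)\|\le C\rho+C(1+N)p_j,\qquad\|\sqrt{\hat v_j}\|_\infty\le C(1+N).$$
The second bound implies $\|\hat m_j\|\le C(1+N)\|s_j\|/\eta$. Combining the two bounds and dividing by $1+N$ proves (12).

Since $\sum_{j\le t}p_j^2\le4n^2S_t$, squaring and summing (12) yields
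$$\sum_{j\le t}\min\{\|\nabla\Phi(x_j)\|^2,1\}\le n+CT\rho^2+C\iota^2S_t/\eta^2.\tag{13}$$

**Step 3: the energy inequality.** For $j\ge2$ we have $\alpha_j\le2/3$. Since $\hat v_j\ge(1-\alpha_j)\hat v_{j-1}$, we also have $\sqrt{1-\alpha_j}\,H_j\preceq H_{j-1}$. Expanding $\hat m_j$ gives
$$\sqrt{1-\alpha_j}\,W_j\le(1-\alpha_j)^2W_{j-1}+2\alpha_j(1-\alpha_j)\langle\phi_j,s_{j-1}\rangle+\alpha_j^2\frac\eta\lambda\|\phi_j\|^2.$$
Divide by $2\alpha_j(1-\alpha_j)$, and use $(1-\alpha_j)^{-1/2}\ge1+\alpha_j/2$ and $(1-\alpha_j)/\alpha_j\le1/\alpha_{j-1}$. This gives
$$\frac{W_j}{2\alpha_j}+\frac{W_j}4\le\frac{W_{j-1}}{2\alpha_{j-1}}+\langle\phi_j,s_{j-1}\rangle+C\eta\alpha_j\|\phi_j\|^2.$$
For $j=1$, the left side is at most $C\eta\alpha_1\|\phi_1\|^2$. By (F4) and Step 1,
$$\Phi(x_j)-\Phi(x_{j-1})\le-\langle\nabla\Phi(x_j),s_{j-1}\rangle+C\Delta\|s_{j-1}\|^2.$$
Adding these inequalities and summing over $j\le t$,
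$$V_t+\frac{\lambda S_t}{4\eta}\le\Delta+\sum_{j\le t}\langle\nu_j+b_j,s_{j-1}\rangle+C\Delta S_t+C\eta\sum_{j\le t}\alpha_j\|\phi_j\|^2.\tag{14}$$

We bound the terms on the right using (7). The noise term is controlled by (10), and $\Delta S_t\le S_t/(\eta\iota)$.

Young's convolution inequality gives $\sum_{j\le t}a_j^2\le CS_t/\gamma^2$. Since $\gamma\ge\eta\iota$,
$$\sum_{j\le t}\langle b_j,s_{j-1}\rangle\le C\rho\sqrt{TS_t}+\frac{CS_t}\gamma\le\frac{\lambda S_t}{16\eta}+\frac{C\Delta}\iota+\frac{CS_t}{\eta\iota}.$$

For the last term, Step 1 gives $\|\phi_j\|^2\le C+C\Delta^2\min\{\|\nabla\Phi(x_j)\|^2,1\}$. With $\alpha_j\le\beta+1/j$ and (13),
$$\eta\sum_{j\le t}\alpha_j\|\phi_j\|^2\le C\eta\Delta^2\iota+C\eta\beta T+C\eta\beta\Delta^2\Big(n+T\rho^2+\frac{\iota^2S_t}{\eta^2}\Big)\le\frac{C\Delta}\iota+\frac{CS_t}{\eta\iota}.$$

The right side of (14) is thus at most $\Delta+C\Delta/\iota+(\lambda/16+C/\iota)S_t/\eta$. For large $A$, this proves the first part of (11).

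**Step 4: the speed bound.** The averages $\hat m_t$ and $\hat v_t$ use the same weights, whose sum is at most $1$. By Cauchy–Schwarz, $|\hat m_t|\le\sqrt{\hat v_t}$ coordinate-wise, so $\|s_t\|\le\eta\sqrt d$.

In case (a), Step 1 also gives $\|s_t\|\le\eta\|\hat m_t\|/\lambda\le C\eta\Delta$. In case (b), $\alpha_t=\beta=\eta$, so
$$\|s_t\|^2\le\eta W_t/\lambda\le2\eta^2V_t/\lambda\le C\eta^2\Delta.$$
In both cases $\kappa\|s_t\|\le C\eta K=C\gamma/\iota\le\gamma/\sqrt\iota$. In case (c), $\kappa=0$. This completes the induction.

**Step 5: conclusion.** Insert $S_T\le16\eta\Delta/\lambda$ into (13) and use (7):
$$\frac1T\sum_{t=1}^T\min\{\|\nabla\Phi(x_t)\|^2,1\}\le C\iota^3\rho^2=\frac{C\epsilon^2}{\iota}\le\epsilon^2.\qquad∎$$

## E Comparison Table

The table gives the number of iterations needed to find an $\epsilon$-stationary point, for small $\epsilon$ and up to logarithmic factors.

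| Method | Upper bound | Lower bound for the method |
|---|---|---|
| SLIP (Gong et al., 2024) | $\Delta\epsilon^{-4}$ | – |
| AdamBO (Gong et al., 2025) | of order at least $\Delta^5\epsilon^{-4}$ | – |
| AdamBO (Theorems 4.1, 4.2) | $\Delta\min\{\Delta,\sqrt d\}\epsilon^{-4}$ | matching |
| Uncorrected AdamBO, dimension-free (Theorems 4.2, 4.3) | $\Delta^{3/2}\epsilon^{-4}$ | matching |
| Single-level Adam (Theorem 4.2) | $\Delta\epsilon^{-4}$ | – |
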